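# A formulation of size $n^{1+o(1)}\log(2C)$ for the mixing relaxation of lot-sizing with non-decreasing integer capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pochet and Wolsey proved that $n$-period lot-sizing with non-decreasing capacities, Wagner-Whitin costs and non-increasing set-up costs is solved by linear programming over the convex hull of a mixing set relaxation. Their formulation has $O(n^2)$ variables and constraints. For integer demands and non-decreasing integer capacities bounded by $C$, we describe the same polyhedron exactly with $n^{1+o(1)}\log(2C)$ variables, constraints and nonzero coefficients. The constant capacity Wagner-Whitin polyhedron is a special case.

Under Wagner-Whitin costs, we also show that the linear program stays exact when set-up costs rise, provided the rise between two periods of different capacity is at most the cost of holding a full batch from the first to the second. Finally, $O(n\log n)$ arithmetic operations suffice to separate over the polyhedron, and to solve the problem under the original cost assumptions.

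**Keywords:** lot-sizing, mixing sets, extended formulation, nonnegative factorization, separation

## 1 Introduction

Capacitated single item lot-sizing is NP-hard, but Bitran and Yanasse [3] found a tractable case: capacities never decrease, set-up costs never increase, and the variable costs are non-speculative (Wagner-Whitin). Pochet and Wolsey [14] showed that this case is solved by a linear program with $O(n^2)$ variables and constraints, which describes the convex hull of an intersection of $n$ mixing sets.

Our aim is to bring the exponent of $n$ down from 2 to $1+o(1)$ without weakening the formulation. For integer demands and non-decreasing integer capacities at most $C$, we obtain the following.

i) The polyhedron of [14] has a cost-independent extended formulation of size $n\,2^{O((\log n)^{2/3})}\log(2C)$, where size includes the number of nonzeros. This is subquadratic whenever $\log C\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

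ii) In particular, this bound holds for the constant capacity Wagner-Whitin polyhedron.

iii) With Wagner-Whitin costs, the linear program is exact under a weaker condition on the set-up costs. The condition allows bounded increases, and it imposes nothing on pairs of periods with equal capacity.

iv) Separation takes $O(n\log n)$ arithmetic operations, as does optimization in the Bitran-Yanasse case.

We turn to earlier work. For constant capacities, Pochet and Wolsey [13] gave a formulation with $O(n^2)$ variables and constraints and an $O(n^2\log n)$ separation algorithm. In [14] they carried both bounds over to non-decreasing capacities. Mixing sets and their intersections were studied by Günlük and Pochet [6] and Miller and Wolsey [10], and recently through discrete convexity by Yu and Küçükyavuz [17]. The usual exact formulation treats each mixing set separately, so $k$ sets on $n$ common variables cost $O(kn)$; see Niu et al. [12] for a recent instance. Van Vyve and Wolsey [15] reduce the size by giving up exactness. We know of no earlier exact subquadratic formulation, even for an arbitrary constant capacity.

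On the algorithmic side, the $O(n^4)$ bound of [3] was lowered to $O(n^2)$ by Chung and Lin [4]. Van den Heuvel and Wagelmans [7] gave a backward algorithm with the same bound, which is still the one quoted by Mehiri et al. [9].

Several of our tools are borrowed. The passage from nonnegative decompositions of slacks to formulations is due to Yannakakis [16]. Sharing nonnegative vectors between distant blocks of a slack matrix, and absorbing the errors in its large entries, appears in Kwan et al. [8] for low-dimensional polytopes. We also use standard dyadic decompositions [2, 5], lists of undominated states [11], and a kinetic event queue [1]. The main new ingredients are the decompositions of Section 4 and their use in Section 5.

**Outline.** Section 2 states the results. Section 3 proves exactness and rewrites the convex hull in terms of minima over quadrants of a grid. Sections 4 and 5 build the formulation. Section 6 gives the two algorithms, and Section 7 lists limitations and open questions.

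## 2 Formulations and Results

### 2.1 The Lot-Sizing Problem

Throughout, demands and capacities are integers with
$$0\le D_t\le C_t,\qquad 1\le C_1\le\dots\le C_n=C.$$
For a feasible instance, $D_t\le C_t$ is obtained by moving excess demand to earlier periods. We write $y_{kt}=\sum_{u=k}^t y_u$, $a^+=\max(a,0)$ and $a^-=(-a)^+$. Indicators are written $\mathbf 1[\cdot]$, and logarithms are binary.

Let $X$ be the set of stock and set-up vectors $(s,y)\in\mathbb R_+^{n+1}\times\{0,1\}^n$ with
$$s_0=s_n=0,\qquad 0\le D_t+s_t-s_{t-1}\le C_ty_t\quad(1\le t\le n).$$
After elimination of the production variables, the problem is $\min\{hs+qy:(s,y)\in X\}$. Here $q_t$ is the set-up cost, and $h_t$ is the unit storage cost plus the drop in unit production cost from $t$ to $t+1$. The Wagner-Whitin condition is $h\ge0$.

### 2.2 The Mixing Relaxation

Put $C_{n+1}=C$, and define $G_k:\mathbb Z\to\mathbb Z$ by
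$$G_k(\alpha+C_{k+1}\beta)=D_k+\min(\alpha,C_k)+C_k\beta\qquad(0\le\alpha<C_{k+1},\ \beta\in\mathbb Z).$$
Let $\delta_{t+1,t}=0$ and $\delta_{kt}=G_k(\delta_{k+1,t})$ for $k\le t$. By [14, Proposition 2], this recursion produces the right-hand sides of the Pochet-Wolsey relaxation
$$X_R=\{(s,y)\in\mathbb R^{n+1}_+\times\{0,1\}^n:\ s_0=s_n=0,\ \ s_{k-1}+C_ky_{kt}\ge\delta_{kt}\ \ (1\le k\le t\le n)\}.$$
For constant capacities, $\delta_{kt}=D_k+\dots+D_t$, and $\operatorname{conv}(X_R)$ is the polyhedron of [13].

Theorems 4 and 5 of [14] state that optimizing over $\operatorname{conv}(X_R)$ solves the lot-sizing problem when $h\ge0$ and $q_1\ge\dots\ge q_n$, with the size and separation bounds quoted above. Our proofs do not use these theorems.

### 2.3 Main Results

The *size* of a linear system is its total number of variables, constraints and nonzero coefficients.

**Theorem 1.** *For integer data as in Section 2.1, $\operatorname{conv}(X_R)$ has an extended formulation of size*
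$$n\,2^{O((\log n)^{2/3})}\log(2C).$$
*It can be constructed from the demands and capacities in polynomial time.*

For periods $t<u$, consider the condition
$$q_u\le q_t+C_t(h_t+\dots+h_{u-1}).\tag{1}$$
It holds whenever $h\ge0$ and $q$ is non-increasing.

**Theorem 2.** *For data as in Section 2.1, suppose that $h\ge0$ and that (1) holds for all $t<u$ with $C_t<C_u$. Then $hs+qy$ has the same minimum over $X$ and over $\operatorname{conv}(X_R)$. Among the optimal extreme points of $\operatorname{conv}(X_R)$, any one that minimizes $\sum_t y_{1t}$ belongs to $X$.*

This contains both the exactness theorem of [14] and the constant capacity case with arbitrary set-up costs.

**Theorem 3.** *For data as in Section 2.1, $O(n\log n)$ arithmetic operations and comparisons suffice*

*i) to solve the separation problem for $\operatorname{conv}(X_R)$;*

*ii) to solve the lot-sizing problem, if $h\ge0$ and (1) holds for all $t<u$.*

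## 3 Properties of the Mixing Relaxation

### Exactness

The map $G_k$ is non-decreasing and satisfies $G_k(a+C_{k+1})=G_k(a)+C_k$. For $a\ge0$,
$$G_k(a)\le D_k+a,\quad\text{with equality if } a\le C_k\text{ or }C_k=C_{k+1}.\tag{2}$$
For binary $y$, let $\sigma_n=0$ and $\sigma_{k-1}=\sigma_{k-1}(y)=\max_{k-1\le t\le n}(\delta_{kt}-C_ky_{kt})$. The first two properties of $G_k$ give
$$\sigma_{k-1}=(G_k(\sigma_k)-C_ky_k)^+.\tag{3}$$
The set $X_R$ consists of the pairs with $y$ binary, $s\ge\sigma(y)$ and $s_0=s_n=0$. Every $(s,y)\in X$ satisfies $s_{k-1}\ge(D_k+s_k-C_ky_k)^+$. So (2), (3) and backward induction give $X\subseteq X_R$.

**Lemma 1.** *Let $y$ be binary with $\sigma_0=0$, and suppose $\sigma_k\ge C_k$ for some $1\le k<n$. Then one set-up can be moved from a period $t\le k$ to an idle period $u>k$ so that the new stocks satisfy $\sigma'_j\le\sigma_j-C_t$ for $t\le j<u$, and $\sigma'_j=\sigma_j$ otherwise.*

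*Proof.* If $\sigma_j\ge C_j$ and $y_j=0$, then $\sigma_{j-1}\ge G_j(C_j)\ge C_j$. Since $\sigma_0=0$, there is a last $t\le k$ with $y_t=1$, and $\sigma_j\ge C_j$ for $t\le j\le k$.

If $y_j=1$, then $\sigma_{j-1}\le\sigma_j$. Since $\sigma_n=0$, there is a first $u>k$ with $y_u=0$, and $\sigma_j\ge C_k$ for $k\le j<u$.

Move the set-up from $t$ to $u$. Nothing changes for $j\ge u$. We show by backward induction that
$$\sigma'_j=(\sigma_j-C_{j+1})^+\qquad(t\le j<u).$$
For $j=u-1$ this follows from (3). If it holds for $j$, then
$$G_j(\sigma_j')=\max\{D_j,\ G_j(\sigma_j)-C_j\}.$$
For $j>k$, using $D_j\le C_j$, we get $\sigma'_{j-1}=(G_j(\sigma_j)-2C_j)^+=(\sigma_{j-1}-C_j)^+$. For $t\le j\le k$ the maximum equals its second term, because $\sigma_j\ge C_j$. This gives $\sigma'_{j-1}=\sigma_{j-1}-C_j$ when $j>t$, and $\sigma'_{t-1}=\sigma_{t-1}$.

Earlier stocks are therefore unchanged. For $t\le j<u$ the decrease is $\min(\sigma_j,C_{j+1})\ge C_t$. □

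*Proof of Theorem 2.* Take an extreme point as in the statement. It has the form $(\sigma(y),y)$ with $y$ binary. Suppose that $\sigma_k\ge C_k$ for some $k$ with $C_k<C_{k+1}$. The move of Lemma 1 then has $C_t<C_u$, so by (1) it does not increase the cost. It decreases $\sum_j y_{1j}$, a contradiction.

Hence equality holds in (2) at $a=\sigma_k$ for every $k$, and
$$\sigma_{k-1}=(D_k+\sigma_k-C_ky_k)^+.\tag{4}$$
Thus $D_k+\sigma_k-\sigma_{k-1}=\min(D_k+\sigma_k,C_ky_k)\in[0,C_ky_k]$, and the point lies in $X$. □

### The convex hull

We place all the mixing sets on one circle of length $C$. Set $A_{n+1}=\mathbb Z$ and $z_n=0$. For $k=n,\dots,1$:

- let $A_k$ consist of the $C_k$ smallest of the $C_{k+1}$ elements of $A_{k+1}\cap[z_k,z_k+C)$, together with their translates by multiples of $C$;
- let $z_{k-1}\le z_k$ be the largest integer with $|A_k\cap[z_{k-1},z_k)|=D_k$.

If $A_{k+1}\cap[z_k,z_t)$ has $\alpha+C_{k+1}\beta$ elements, with $0\le\alpha<C_{k+1}$, then $\min(\alpha,C_k)+C_k\beta$ of them lie in $A_k$. By induction, $\delta_{kt}=|A_k\cap[z_{k-1},z_t)|$.

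Put $w_t(x)=y_{1t}-\lceil(z_t-x)/C\rceil$. Counting the translates of each $x$ gives
$$\delta_{kt}-C_ky_{kt}=\sum_{x\in A_k\cap[0,C)}\big(w_{k-1}(x)-w_t(x)\big).$$
Define the nonnegative convex function
$$F_k(y)=\sum_{x\in A_k\cap[0,C)}\Big(w_{k-1}(x)-\min_{k-1\le t\le n}w_t(x)\Big).$$
The next statement recasts the known hull description [14, Theorem 5]. Its proof is the usual threshold rounding.

**Proposition 1.** $\operatorname{conv}(X_R)=\{(s,y):y\in[0,1]^n,\ s_0=s_n=0,\ s_{k-1}\ge F_k(y)\ (1\le k\le n)\}$.

*Proof.* For integer $y$ we have $w_t(x)=\lfloor(Cy_{1t}-z_t+x)/C\rfloor$, so a single $t$ attains the minimum for all $x$. Thus $F_k(y)=\sigma_{k-1}(y)$, which proves "$\subseteq$".

Conversely, draw $\theta$ uniformly from $[0,1)$ and define a binary vector $y^\theta$ by $y^\theta_{1t}=\lfloor y_{1t}+\theta\rfloor$. This replaces each $w_t(x)$ by $\lfloor w_t(x)+\theta\rfloor$, an operation that preserves expectations and commutes with minima. So $\mathbb E\,y^\theta=y$ and $\mathbb E\,\sigma_{k-1}(y^\theta)=F_k(y)$. As $F_1(y)=0$, we have $(\sigma(y^\theta),y^\theta)\in X_R$ almost surely. Increasing $s_1,\dots,s_{n-1}$ preserves membership, and "$\supseteq$" follows. □

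Cut $[0,C)$ at the points $z_t\bmod C$ and, for each $k$, just after the last element retained in forming $A_k$, again modulo $C$. This gives $O(n)$ intervals, called *rows* and numbered in increasing order. Row $j$ has integer length $g_j$. For some $k_j$, it is contained in $A_k$ when $k\ge k_j$ and is disjoint from $A_k$ otherwise.

For $0\le x<C$ we have $w_t(x)=y_{1t}-\lfloor z_t/C\rfloor-\mathbf 1[x<z_t\bmod C]$. Form a grid with these rows and with columns $1,\dots,n+1$. In column $t+1$ place the following *marks* $\pi$, each with a value $v_\pi$:

- one in the last row, with value $y_{1t}-\lfloor z_t/C\rfloor$;
- if $z_t\bmod C>0$, one in the row ending at $z_t\bmod C$, with value smaller by one.

Order cells coordinatewise and let
$$V(k,j)=\min\{v_\pi:\pi\ge(k,j)\}.\tag{5}$$
With the constants $\gamma_k=\sum_{x\in A_k\cap[0,C)}\lceil(z_{k-1}-x)/C\rceil$, we obtain
$$F_k(y)=C_ky_{1,k-1}-\gamma_k-\sum_{j:\,k_j\le k}g_jV(k,j).\tag{6}$$
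One variable per cell would give a quadratic formulation. The task is to represent the column sums in (6) without representing the cells.

## 4 Two Nonnegative Decompositions

Let $m\ge2$ be a power of two. The symbol $\Gamma$ denotes a factor $2^{O((\log m)^{2/3})}$, not necessarily the same at each occurrence. Put $L=\lceil(\log m)^{1/3}\rceil$, and let $b$ be the least integer with $b^L>2m+2$. Then $b$, $4^{L^2}$ and $\log m$ are all at most $\Gamma$.

A family of functions has an *$(N,\Gamma)$-decomposition* if there are at most $N$ nonnegative functions, called *generators*, such that each member is a nonnegative combination of at most $\Gamma$ generators. The decompositions below are explicit and computable in time polynomial in $m$.

For a real number $a$, write
$$\langle a\rangle_{\kappa,k}=\begin{cases}a^+&\text{if }\kappa>k,\\ a^-&\text{if }\kappa\le k.\end{cases}$$
This is additive on numbers that are all nonnegative or all nonpositive.

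### Comparing two pairs of integers

For $0\le\alpha,\beta<b^L$ with base $b$ digits $\alpha_r,\beta_r$, let
$$\psi(\alpha,\beta)=\sum_{r=0}^{L-1}\omega_r\operatorname{sgn}(\alpha_r-\beta_r),\qquad\omega_r=3\cdot4^r,\qquad\Omega=\sum_r\omega_r=4^L-1.$$
Then $\psi(\alpha,\beta)$ is an integer with the sign of $\alpha-\beta$, and $|\psi|\le\Omega$.

**Lemma 2.** *Let $1\le N\le b^L$. The functions $(\kappa,\beta)\mapsto\langle\theta+\psi(\alpha,\beta)\rangle_{\kappa,k}$ on $\{0,\dots,b^L-1\}^2$, indexed by integers $0\le k,\alpha<N$ and by $\theta\in[-1,1]$, have an $(N\Gamma,\Gamma)$-decomposition.*

*Proof.* The function is affine in $\theta$ on $[-1,0]$ and on $[0,1]$, so we may assume $\theta\in\{-1,0,1\}$. For $0\le r\le L$ define
$$\xi_r=\theta+\sum_{i<r}\omega_i\operatorname{sgn}(\alpha_i-\beta_i),\qquad\chi_r=\mathbf 1[\kappa\bmod b^r>k\bmod b^r],$$
$$E_r=\mathbf 1[\kappa_i+\beta_i=k_i+\alpha_i\text{ for all }i\ge r],\qquad\Phi_r=E_r(\chi_r\xi_r+\xi_r^-).$$
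Then $|\xi_r|\le4^r$, $\Phi_0=\theta^-E_0$, and $\Phi_L$ is the given function. We take $E_0$ as a generator and decompose each difference $\Phi_{r+1}-\Phi_r$.

Restrict to the set where $(\kappa_r,\beta_r)=(x,l)$. Put $\varepsilon=\operatorname{sgn}(\alpha_r-l)$, $\xi=\xi_r$ and $\chi=\chi_r$. If $\varepsilon\ne0$, then $\xi_{r+1}$ has sign $\varepsilon$ and absolute value $\omega_r+\varepsilon\xi$. On this set $\Phi_{r+1}-\Phi_r=E_{r+1}T$, where $T$ is as follows.

1. If $\varepsilon=0$ and $x=k_r$, then $T=0$.
2. If $\varepsilon=0$ and $x\ne k_r$, then $T$ is $\xi^+$ or $\xi^-$.
3. If $\varepsilon\ne0$ and $x+l\ne k_r+\alpha_r$, then $T$ is $\omega_r+\varepsilon\xi$ times one of $0,1,\chi,1-\chi$.
4. If $\varepsilon\ne0$ and $x+l=k_r+\alpha_r$, then $x-k_r$ has sign $\varepsilon$, and
$$T=\omega_r+\varepsilon\xi-\chi\xi-\xi^-=(4^r-\xi^-)+\chi\big(2\cdot4^r+(\varepsilon-1)\xi\big)+(1-\chi)\big(2\cdot4^r+\varepsilon\xi\big).$$

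Whenever $c\ge|a|$, the expression
$$c\,4^r+a\xi=(c+a\theta)+\sum_{i<r}\omega_i\big(c+a\operatorname{sgn}(\alpha_i-\beta_i)\big)$$
is a nonnegative combination of $1$ and the functions $\mathbf 1[\beta_i=l']$. It therefore suffices to use the generators $E_{r+1}\mathbf 1[\kappa_r=x,\beta_r=l]\,H$, where $H$ is either

- one of $\xi^+$, $\xi^-$, $4^r-\xi^-$; or
- $\chi$ or $1-\chi$, possibly multiplied by one function $\mathbf 1[\beta_i=l']$.

Each member of the family uses at most $\Gamma$ of them.

To count all generators, note that $H$ depends on $(k,\alpha)$ only through $\alpha\bmod b^r$ in the first case, and only through $k\bmod b^r$ in the second. Let $\ell$ be least with $b^\ell\ge N$. There are at most $(2b)^{(\ell-r-1)^+}$ functions $E_{r+1}$ and at most $b^{\min(r,\ell)}$ residues. The product is at most $2^Lb^\ell\le2^LbN$, which also bounds the number of functions $E_0$. All other choices contribute a factor $\Gamma$. □

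### Truncated distance functions

For $1\le k<m$, let $\ell(k)$ be the largest power of two dividing $k$, and let $k^*=k+\ell(k)$. The *chain* of $k$ is $k,k^*,k^{**},\dots,m$. It has at most $1+\log m$ elements.

Let $1\le m'\le m$, and suppose that sets $\Lambda_1,\dots,\Lambda_m$ satisfy
$$\{0,m'\}\subseteq\Lambda_k\subseteq\Lambda_{k^*}\ \ (k<m),\qquad\Lambda_m=\{0,\dots,m'\},\qquad\sum_k|\Lambda_k|=O(m\log m).\tag{7}$$
Let $a_k(p)$ be the largest element of $\Lambda_k$ that is at most $p$. Let $c_k(p)$ be the smallest element greater than $p$. For $a\le p$ put $\rho_{a,p}(\lambda)=(p-\lambda)^+-(a-\lambda)^+$. For $1\le k\le m$ and $0\le p<m'$, define
$$N_{kp}(\kappa,\lambda)=\mathbf 1[\kappa\le k,\ p\le\lambda<c_k(p)]\,(\lambda-p)+\sum_e\mathbf 1[e<\kappa\le e^*]\,\rho_{a_e(p),p}(\lambda)\tag{8}$$
on $\{1,\dots,m\}\times\{0,\dots,m'-1\}$. Sums over $e$ run over the elements $e<m$ of the chain of $k$. These functions will be the slacks of the inequalities in Section 5.

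**Proposition 2.** *The functions $N_{kp}$ have an $(m\Gamma,\Gamma)$-decomposition.*

*Proof.* Let $B=4^Lb$. Each $p$ has a unique expression $\sum_{i<L}(p_i+b\tau_i)B^i$ with $0\le p_i<b$ and $0\le\tau_i<4^L$. There are $4^{L^2}\le\Gamma$ vectors $\tau$. So we fix $\tau$ and treat only those $p$ that lie in
$$W=\Big\{\sum_{i<L}(\lambda_i+b\tau_i)B^i:\ 0\le\lambda_i<b\Big\}.$$
An *$i$-cluster* is a maximal subset of $W$ on which $\lambda_i,\dots,\lambda_{L-1}$ are constant. Clusters are intervals of $W$. The $0$-clusters are points, and the only $L$-cluster is $W$. For $i\ge1$ an $i$-cluster has diameter at most $bB^{i-1}$, and the minima of distinct $i$-clusters differ by at least $B^i$.

Fix $(k,p)$ and write $c=c_k(p)$, $a_e=a_e(p)$. Let $\tilde a_e\le p$ be the least element of $W$ that is at least $a_e$. Let $d\le L$ be the largest index such that the $d$-cluster $U$ of $p$ lies strictly below $c$, and put $\hat c=\max U$.

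Given $c$, there are at most $bL+1$ possibilities for $U$. Indeed, if $d<L$, then $U$ lies in the unique $(d+1)$-cluster that has both an element $<c$ and an element $\ge c$.

Now split
$$N_{kp}=\mathbf 1[\lambda\le\hat c]\,\tilde N+\mathbf 1[\kappa\le k,\ \hat c<\lambda<c]\big((\lambda-\hat c)+(\hat c-p)\big)+\sum_e\mathbf 1[e<\kappa\le e^*]\rho_{a_e,\tilde a_e}(\lambda),$$
where
$$\tilde N=\mathbf 1[\kappa\le k](\lambda-p)^++\sum_e\mathbf 1[e<\kappa\le e^*]\rho_{\tilde a_e,p}(\lambda).$$
The second term of the splitting needs two generators for each $(k,c,U)$. The third needs one for each $(e,a_e)$. By (7), this is $m\Gamma$ in total.

For $\lambda\le\hat c$, the function $\tilde N$ is the linear interpolation of its values on $W$, continued as a constant below $\min W$. We may therefore decompose it for $\lambda\in W$, interpolate the generators, and multiply them by $\mathbf 1[\lambda\le\hat c]$. The last step does not affect the count. Each generator below either has $U$ in its index, or vanishes for $\lambda\ge p$ and is unchanged by the cut-off.

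From now on $\lambda\in W$. The numbers $\tilde a_e$ are non-decreasing along the chain of $k$, and $\tilde a_m=p$. For $0\le i<L$, let $e_i$ be the first chain element $e$ such that $\tilde a_e$ lies in the $(i+1)$-cluster of $p$. Then
$$e_0\ge e_1\ge\dots\ge e_{L-1}=k.$$
Call $(i,e_i,U)$ the *$i$-type* of $(k,p)$. For a given type, consider all pairs $(k,p)$ having that type. Let $K$ be the set of their columns $k$, and $R$ the set of $(i+1)$-clusters containing their $p$.

**Claim 1.** *Summed over all types, $|K|+|R|$ is at most $m\Gamma$.*

*Proof of Claim 1.* A column $k$ belongs to $K$ for at most $L(1+\log m)|\Lambda_k|(bL+1)$ types. If $d\le i+1$, then $|R|=1\le|K|$. If $d>i+1$, a member of $R$ is determined by $i$ and an element of $\Lambda_{e_i}$, and together with $d$ it determines $U$. Now apply (7). □

For the $i$-type, define the position of $\lambda$ by
$$\beta^i(\lambda)=2\,|\{J\in R:\max J<\lambda\}|+\mathbf 1[\lambda\text{ lies in a member of }R].$$
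Put $\psi_i(\lambda)=\psi(\beta^i(p),\beta^i(\lambda))$ and $\psi_{-1}=0$. The function $\psi_i$ vanishes on the $(i+1)$-cluster of $p$. Elsewhere it is a nonzero integer with the sign of $p-\lambda$. Define
$$\phi_i(\lambda)=(p_i-\lambda_i)B^i-bB^{i-1}\psi_{i-1}(\lambda)+bB^i\psi_i(\lambda),\qquad T_i=\mathbf 1[\kappa\le e_i]\,\langle\phi_i(\lambda)\rangle_{\kappa,k}.$$

**Claim 2.** *We have $\phi_i\ge0$ for $\lambda\le p$ and $\phi_i\le0$ for $\lambda\ge p$. The functions $T_i$ belonging to one type have a $((|K|+|R|)\Gamma,\Gamma)$-decomposition.*

*Proof of Claim 2.* For $0\le r<L$ let
$$\theta_r(\lambda)=\frac{p_i-\lambda_i}{b}-\frac{\Omega}{B}\operatorname{sgn}\big(\beta^{i-1}(p)_r-\beta^{i-1}(\lambda)_r\big),$$
with the second term omitted when $i=0$. Since $\Omega/B<1/b$, we have $|\theta_r|\le1$. Moreover
$$\phi_i=bB^i\sum_r\frac{\omega_r}{\Omega}(\theta_r+\psi_i).$$
Each summand has the asserted weak sign:

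- Outside the $(i+1)$-cluster of $p$, this follows from $|\psi_i|\ge1$.
- Inside it with $\lambda_i\ne p_i$, we have $\psi_i=0$, and the first term of $\theta_r$ dominates.
- Inside it with $\lambda_i=p_i$, the points $\lambda$ and $p$ share an $i$-cluster, so $\theta_r=\psi_i=0$.

Hence $\langle\cdot\rangle_{\kappa,k}$ distributes over the sum.

The function $\theta_r$ is constant on each of the at most $b^2$ sets obtained by fixing $\lambda_i$ and $\beta^{i-1}(\lambda)_r$. The map $\kappa\mapsto|\{k'\in K:k'<\kappa\}|$ preserves the truth value of $\kappa>k$ for every $k\in K$. So on each of these sets, $\langle\theta_r+\psi_i\rangle_{\kappa,k}$ is a function from Lemma 2 with $N=\max(|K|,2|R|)$, composed with this map and with $\beta^i$.

Multiply the generators of Lemma 2 by $\mathbf 1[\kappa\le e_i]$ and by the indicators of these sets. Given the $i$-type, there are at most $1+\log m$ possible maps $\beta^{i-1}$, because $e_{i-1}$ lies in the chain of $e_i$. The count follows. □

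**Claim 3.** *The difference $\tilde N-\sum_iT_i$ is a sum of at most $\log m$ nonnegative functions that vanish for $\lambda\ge p$. Over all $(k,p)$, at most $m\Gamma$ such functions occur.*

*Proof of Claim 3.* As $\psi_{L-1}=0$, telescoping gives $\sum_i\phi_i=p-\lambda$. By the signs in Claim 2, the difference vanishes for $\kappa\le k$.

Consider a piece $e<\kappa\le e^*$ of the chain, and let $i$ be least with $e_i\le e$. On this piece $\sum_jT_j=(\sum_{j<i}\phi_j)^+$. Also $\tilde a_e$ lies in the $(i+1)$-cluster of $p$. So, given $(e,a_e,i)$, there are at most $b$ possibilities for the $i$-cluster of $p$. If $i=0$, the difference is $\rho_{\tilde a_e,p}$, and we are done.

Let $i\ge1$, and write $\lambda^\circ$ for the minimum of the $i$-cluster of $\lambda$. Since $e<e_{i-1}$, we have $\tilde a_e<p^\circ$. Furthermore
$$\sum_{j<i}\phi_j=(p-p^\circ)-(\lambda-\lambda^\circ)+bB^{i-1}\psi_{i-1}(\lambda).$$
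The difference on the piece is therefore zero for $\lambda\ge p^\circ$. For $\lambda<p^\circ$ it equals
$$p^\circ-\max(\lambda,\tilde a_e)+(\lambda-\lambda^\circ)-bB^{i-1}\psi_{i-1}(\lambda)\ \ge\ B^i-bB^{i-1}-bB^{i-1}\Omega\ =\ 0.$$
This function is determined by $e$, $a_e$, $i$, the $i$-cluster of $p$, and the set $R$ of the $(i-1)$-type. If $d\le i$, that set consists of the $i$-cluster of $p$ alone. Otherwise it is determined by this cluster, by $d$, and by $e_{i-1}$, which lies in the chain of $e$. So at most $\Gamma$ functions occur for each $(e,a_e)$, and (7) applies. □

Claims 1–3 complete the proof of Proposition 2. □

## 5 The Extended Formulation

A *marked grid of order $m$* has at most $m$ columns, $m$ rows and $m$ marks. Several marks may share a cell, and at least one lies in the top right cell. The rows have nonnegative integer weights $g_j$ with sum at most $C$. We round $m$ up to a power of two. With $V$ as in (5), let
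$$\mathcal H=\Big\{(v,Z):\ Z_k\le\sum_jg_jV(k,j)\text{ for every column }k\Big\}.$$

A *distribution function* is an array $M(k,j)=\sum_{\kappa\le k,\ 0\le\lambda<j}\mu(\kappa,\lambda)$ with $\mu\ge0$. A *partial formulation* is a linear system whose projection on $(v,Z)$

- is contained in $\mathcal H$, and
- contains every $(v,Z)$ such that, for some distribution function $M$, we have $v_\pi\ge M(\pi)$ for all $\pi$ and $Z_k=\sum_jg_jM(k,j)$ for all $k$.

We first construct partial formulations and then combine them into an exact one.

**Proposition 3.** *A marked grid of order $m$ has a partial formulation of size $m\Gamma\log(2C)$.*

*Proof.* Suppose first that there are $m'$ rows, all of weight one. Add empty columns up to $m$, reading an empty minimum as $+\infty$.

For $k<m$, let $\Lambda_k$ consist of $0$, $m'$ and the rows of the marks whose column lies in $(k-\ell(k),k+\ell(k)]$. Let $\Lambda_m=\{0,\dots,m'\}$. These intervals are nested along chains, and they are disjoint for a fixed value of $\ell(k)$. Thus (7) holds.

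Introduce variables $M_{k,a}$ and $Y_{k,a}$ for $a\in\Lambda_k$. Define linear forms with $O(\log m)$ terms by
$$\hat Y_{m,p}=Y_{m,p},\qquad\hat Y_{k,p}=Y_{k,a}+\hat Y_{k^*,p}-Y_{k^*,a}\quad\text{where }a=a_k(p).$$
Note that $\hat Y_{k,p}=Y_{k,p}$ for $p\in\Lambda_k$. With $m^*=m$, impose
$$\begin{aligned}
&M_{k,a}\le M_{k,c}&&\text{for consecutive }a<c\text{ in }\Lambda_k,\\
&M_{k,a}\le M_{k^*,a}&&\text{for }a\in\Lambda_k,\\
&M_{k,f}\le v_\pi&&\text{for marks }\pi\text{ at }(t,f)\text{ with }k\le t\le k^*,\\
&Y_{k,0}=0,\quad Z_k=Y_{k,m'},
\end{aligned}\tag{9}$$
and
$$(c-p)M_{k,c}-Y_{k,c}+\hat Y_{k,p}\ge0\qquad(1\le k\le m,\ 0\le p<m',\ c=c_k(p)).\tag{10}$$
System (9) has size $O(m\log m)$. Following the chain of $k$ shows that it implies $M_{k,c}\le V(k,c)$ for all nonzero $c\in\Lambda_k$.

*The projection lies in $\mathcal H$.* Call row $p$ *tight at $k$* if the minimum $V(k,p)$ is attained by a mark in row $p$. We prove by backward induction on $k$ that
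$$\hat Y_{k,p}-Y_{k,a}\le\sum_{a<j\le p}V(k,j)$$
whenever $a\in\Lambda_k$, $a\le p$, and $p$ is in $\Lambda_k$ or is tight at $k$. Taking $a=0$ and $p=m'$ then gives the result. By additivity, two cases suffice.

*Case 1: $p\notin\Lambda_k$ is tight at $k$, and $a=a_k(p)$.* Here $k<m$, and no mark in columns $k,\dots,k^*$ has its row in $(a,p]$. So $p$ is tight at $k^*$, and $V(k^*,p)=V(k,p)$. Let $a<j\le p$. A mark in those columns that dominates $(k,j)$ also dominates $(k,p)$, so its value is at least $V(k^*,p)\ge V(k^*,j)$. Hence $V(k,j)=V(k^*,j)$, and the induction hypothesis for $k^*$ applies.

*Case 2: the endpoints are consecutive elements $a<c$ of $\Lambda_k$.* Let $p$ be the largest row in $(a,c)$ that is tight at $k$, or $p=a$ if there is none. Then $V(k,j)=V(k,c)$ for $p<j\le c$. By (10), $Y_{k,c}-\hat Y_{k,p}\le\sum_{p<j\le c}V(k,j)$. If $p>a$, add the inequality of Case 1.

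*Distribution functions are feasible.* Given $\mu$, set
$$M_{k,a}=M(k,a),\qquad Y_{k,a}=\sum_{j\le a}M(k,j)=\sum_{\kappa\le k,\ \lambda}\mu(\kappa,\lambda)(a-\lambda)^+.$$
Then (9) holds. The coefficient of $\mu(\kappa,\lambda)$ in $\hat Y_{k,p}$ is
$$\mathbf 1[\kappa\le k](p-\lambda)^++\sum_e\mathbf 1[e<\kappa\le e^*]\rho_{a_e(p),p}(\lambda).$$
Also $(c-p)\mathbf 1[\lambda<c]-(c-\lambda)^++(p-\lambda)^+=\mathbf 1[p\le\lambda<c](\lambda-p)$. So the left side of (10) equals $\sum_{\kappa,\lambda}\mu(\kappa,\lambda)N_{kp}(\kappa,\lambda)\ge0$.

*Compressing (10).* Write $N_{kp}=\sum_r\eta_{kpr}f_r$ as in Proposition 2. Introduce a variable $u_r\ge0$ for each generator $f_r$, and replace (10) by
$$(c-p)M_{k,c}-Y_{k,c}+\hat Y_{k,p}=\sum_r\eta_{kpr}u_r.$$
These equations imply (10). Distribution functions remain feasible, with $u_r=\sum\mu(\kappa,\lambda)f_r(\kappa,\lambda)$. The equations are homogeneous, involve $m\Gamma$ variables, and have at most $\Gamma$ nonzeros each. Keep a maximal linearly independent subset of them. The result is an equivalent system of size $m\Gamma$.

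*General weights.* For each binary position $i$, keep the rows whose weight has bit $i$ equal to one. Move each mark down to the nearest kept row, and drop it if there is none. This does not change $V$ on the kept rows. A distribution function restricts to a distribution function, and the inequalities $v_\pi\ge M(\pi)$ are preserved. Apply the unit weight construction with outputs $Z^i$, taking $Z^i=0$ if no row is kept, and set $Z=\sum_i2^iZ^i$. □

We will use the following standard device. A *dyadic interval* is a set $\{a2^i+1,\dots,(a+1)2^i\}\subseteq\{1,\dots,m\}$, and a *dyadic rectangle* is a product of two such intervals. A point lies in $O(\log^2m)$ dyadic rectangles, and a quadrant is a disjoint union of $O(\log^2m)$ of them.

Suppose that $N$ points carry variables. With one extra variable for each dyadic rectangle that contains a point, the sums over $N$ quadrants can be expressed in size $O(N\log^2m)$. The same holds for $N$ constraints that bound a variable above by the minimum over a quadrant.

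**Proposition 4.** *For a marked grid of order $m$, the set $\mathcal H$ has an extended formulation of size $m\Gamma\log(2C)$.*

*Proof.* The set $\mathcal H$ is invariant under adding $t$ to all $v_\pi$ and $t\sum_jg_j$ to all $Z_k$. It therefore suffices to find a system whose projection lies between $\mathcal H\cap\{v\ge0\}$ and $\mathcal H$, and then to add this line.

*Blocks.* Call a cell $(k,j)$ *singular* if $(k-1,j-1)$ carries a mark, and *regular* otherwise. Let $S$ be the set of singular cells. For dyadic intervals $I,J$ define
$$\begin{aligned}
K&=\{k\in I:\ J\text{ is a maximal dyadic interval with }(\{k\}\times J)\cap S=\emptyset\},\\
R&=\{j\in J:\ I\text{ is a maximal dyadic interval with }(I\times\{j\})\cap S=\emptyset\},
\end{aligned}$$
where $k$ and $j$ range over the columns and rows of the grid. The nonempty products $Q=K\times R$ are called *blocks*. They partition the regular cells. We write $I_Q,J_Q,K_Q$ when the block must be named.

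A column with $\nu$ singular cells has at most $1+\nu\log m$ maximal intervals $J$, and each pair $(k,J)$ occurs in at most $1+\log m$ blocks. The same is true for rows. Each mark lies in $O(\log^2m)$ rectangles $I\times J$. Hence
$$\sum_Q\big(|K|+|R|+\#\{\text{marks in }I\times J\}\big)=O(m\log^2m).\tag{11}$$

Extend any function on $Q$ to the whole grid by rounding both coordinates down into $K$ and $R$, with value zero where this is impossible. Make $Q$ a marked grid as follows.

- The weight of $j\in R$ is the total weight of the rows that round down to $j$.
- Mark, once each, the cells of the last row and last column of $Q$, and the cells to which the original marks in $I\times J$ round down.

An original mark outside $I\times J$ can round only to the last row or column. So for values $v^Q$ on the marks of $Q$, the number $v^Q(\pi)$ is defined for every original mark $\pi$.

*The system.* For each block take the partial formulation of Proposition 3, with variables $(v^Q,Z^Q)$. Extend $Z^Q$ to all columns by the same rounding rule. Let $\mathrm{col}^Q_k$ $(k\in K)$ be the successive increments of $v^Q$ along the last row, starting from zero. Let $\mathrm{row}^Q_j$ $(j\in R)$ be the increments along the last column. Require $v^Q,\mathrm{col}^Q,\mathrm{row}^Q\ge0$.

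Introduce a free variable $\Delta_\zeta$ for each $\zeta\in S$, and impose
$$v_\pi\ge\sum_{\zeta\in S:\ \zeta\le\pi}\Delta_\zeta+\sum_Qv^Q(\pi)\qquad\text{for every mark }\pi,\tag{12}$$
$$Z_k\le\sum_{(\kappa,j)\in S:\ \kappa\le k}\Delta_{(\kappa,j)}\sum_{j'\ge j}g_{j'}+\sum_QZ^Q_k\qquad\text{for every }k,\tag{13}$$
$$\sum_{(k,j')\in S:\ j'\le j}\Delta_{(k,j')}+\sum_{Q:\ k\in K_Q,\ \max J_Q<j}\mathrm{col}^Q_k\ \ge\ 0\qquad\text{for every }(k,j)\in S.\tag{14}$$
Impose also the analogue of (14) with rows and columns exchanged.

*Points of $\mathcal H$ with $v\ge0$ are feasible.* Extend $V$ by zero to row $0$ and column $0$, and let
$$\Delta_{(k,j)}=V(k,j)-V(k-1,j)-V(k,j-1)+V(k-1,j-1).$$
This is nonnegative in the first row and column. At any other regular cell, $V(k-1,j-1)=\min\{V(k-1,j),V(k,j-1)\}$, so it is nonnegative there as well.

The cumulative sums of $\Delta$ over a block $Q$ therefore form a distribution function $M^Q$, and
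$$V=\sum_{\zeta\in S}\Delta_\zeta\mathbf 1[\,\cdot\ge\zeta]+\sum_QM^Q.$$
Let $v^Q$ and $Z^Q$ be the values and weighted column sums of $M^Q$. The block constraints, (12) and (13) then hold. If $(k,j)\in S$ and $k\in K_Q$, then $j\notin J_Q$. So the left side of (14) is $\sum_{j'\le j}\Delta_{(k,j')}=V(k,j)-V(k-1,j)\ge0$. Rows are symmetric.

*Feasible points lie in $\mathcal H$.* Let $V^Q$ be the function (5) for the block $Q$ and the values $v^Q$. It is nonnegative and non-decreasing, and it is at most $v^Q$ at the marks. It equals $v^Q$ on the last row and column, because the increments there are nonnegative. Put
$$M=\sum_{\zeta\in S}\Delta_\zeta\mathbf 1[\,\cdot\ge\zeta]+\sum_QV^Q.$$
By (12), (13) and Proposition 3, we have $M(\pi)\le v_\pi$ and $Z_k\le\sum_jg_jM(k,j)$. Further,
$$M(k,j)-M(k-1,j)=\sum_{(k,j')\in S:\ j'\le j}\Delta_{(k,j')}+\sum_{Q:\ k\in K_Q}\big(V^Q(k,j)-V^Q(k-1,j)\big).$$
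All terms of the last sum are nonnegative. If the first sum is nonempty, let $(k,j_0)$ be its highest cell. The terms with $\max J_Q<j_0$ equal $\mathrm{col}^Q_k$, so (14) at $(k,j_0)$ makes the total nonnegative.

By symmetry, $M$ is non-decreasing in both coordinates. Hence $M\le V$, and $(v,Z)\in\mathcal H$.

*Size.* By (11), the block systems have total size $m\Gamma\log(2C)$. Constraints (13) and (14) are written with running sums, using the fact that $Z^Q_k$ changes only at $k\in K$.

In (12), write out the $O(\log^2m)$ terms with $\pi\in I\times J$. For the others, place the following weights for each block:

- $\mathrm{col}^Q_k$ at $(k,\max J+1)$;
- $\mathrm{row}^Q_j$ at $(\max I+1,j)$;
- $-\sum_k\mathrm{col}^Q_k$ at $(\max I+1,\max J+1)$.

Their sum over the points $\le\pi$ is $v^Q(\pi)$ if $\pi\notin I\times J$, and zero otherwise. Thus the rest of (12) consists of quadrant sums over $O(m\log^2m)$ points, and the dyadic device applies. □

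*Proof of Theorem 1.* Introduce the partial sums $y_{1t}$ as variables. By Proposition 1 and (6), it remains to handle the restriction $k_j\le k$.

Partition each set $\{k_j,\dots,n\}$ into $O(\log n)$ dyadic intervals. For a dyadic interval $I$, let $R_I$ be the set of rows whose partition uses $I$. If $R_I\ne\emptyset$, form a marked grid on $I\times R_I$ with weights $g_j$ and two kinds of marks:

- the original marks with column in $I$, moved down to the nearest row of $R_I$, or dropped if there is none;
- for each $j\in R_I$, a mark at $(\max I,j)$ whose value is a new variable $u_{I,j}\le V(\max I+1,j)$.

The function (5) of this grid is at most $V$, with equality when all $u_{I,j}$ are at their upper bounds. Apply Proposition 4 to each such grid, with outputs $Z^I$. Then $s_{k-1}\ge F_k(y)$ for all $k$ if and only if the extra variables can be chosen so that
$$s_{k-1}\ge C_ky_{1,k-1}-\gamma_k-\sum_{I\ni k}Z^I_k\qquad(1\le k\le n).$$

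Each grid has order $O(n)$, and the orders sum to $O(n\log n)$. The $O(n\log n)$ bounds on the $u_{I,j}$ are written with the dyadic device. This gives the stated size. Every step is explicit, apart from the choice of independent equations, which Gaussian elimination makes in polynomial time. □

**Remark.** The total bit length of the coefficients obeys the same bound. Evaluate $\sum_i2^iZ^i$ by Horner's rule. Then all coefficients in Proposition 3 have $O(\log n)$ bits, and the remaining $n\Gamma$ coefficients have $O(\log(2nC))$ bits.

## 6 Separation and Optimization

*Proof of Theorem 3 i).* Store $A_k\bmod C$ as a list of intervals in a balanced tree with subtree lengths. Each step of the construction in Section 3 makes $O(1)$ searches and cuts, and each interval is deleted at most once. So all $z_t$, $g_j$, $k_j$ and $\gamma_k$ are found in $O(n\log n)$ operations.

Given $(s,y)$, first check $y\in[0,1]^n$ and $s_0=s_n=0$. Then sweep $k=n+1,\dots,1$. Keep the steps of the non-decreasing function $V(k,\cdot)$ in a search tree, and the weights of the rows with $k_j\le k$ in a tree supporting interval sums.

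A new mark in row $j$ lowers $V$ to a constant on a possibly empty interval of rows ending at $j$. This creates $O(1)$ steps and deletes the steps it covers. The sum in (6) is updated in $O(\log n)$ operations per step created, step deleted or row removed.

All $F_k(y)$ are therefore found in $O(n\log n)$ operations. If $s_{k-1}<F_k(y)$, replace each $V(k,j)$ in (6) by the affine expression $v_\pi$ of a minimizing mark. This gives a valid linear inequality that is violated. □

*Proof of Theorem 3 ii).* Now (1) holds for all pairs, so the proof of Theorem 2 yields an optimal solution that satisfies (4) and $s_k<C_k$ for every $k$. Put $C_0=1$ and $h_0=0$, so that this bound also expresses $s_0=0$. Every solution of (4) that obeys these bounds is feasible.

A *state* at time $k$ is a pair $(a,f)$ arising from a choice of $y_{k+1},\dots,y_n$ that obeys the bounds at times $k,\dots,n$, where
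$$a=s_k,\qquad f=\sum_{j>k}q_jy_j+\sum_{j\ge k}h_js_j.$$
Recursion (4) is monotone and $h\ge0$. So a state can be discarded if another is no larger in both coordinates. We keep the remaining states in a list with $a$ increasing and $f$ decreasing, starting from $(0,0)$ at time $n$.

The passage from $k$ to $k-1$ is as follows.

1. Split the list into *low* states, with $a<C_k-D_k$, and the remaining *high* states.
2. Form a new list from three parts, in this order: the state $(0,f+q_k)$ obtained from the last low state, if there is one; the high states translated by $(D_k-C_k,q_k)$; the low states translated by $(D_k,0)$.
3. Delete the states with $a\ge C_{k-1}$, and add $h_{k-1}a$ to each $f$. While some state is no cheaper than its predecessor, delete it.

A high state must produce in period $k$, since otherwise $s_{k-1}\ge C_k\ge C_{k-1}$. A low state that produces reaches stock zero, and the last low state is the cheapest. So no needed state is lost.

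The stocks in the three parts of Step 2 lie in $\{0\}$, $[0,D_k)$ and $[D_k,C_k)$, so the new list is sorted. Only its first two entries can have equal stock, and then we keep the cheaper one.

Let $H$ be the sum of the holding costs applied so far. Store the successive differences of $(a,f-Ha)$ in a balanced tree with subtree sums, splitting and joining. Adding the holding cost then changes only $H$. Steps 1 and 2 change $O(1)$ stored differences, as does each deletion.

For neighbours with stored difference $(a',f')$, where $a'>0$, the second is dominated exactly when $H\ge-f'/a'$. Keep these thresholds in a heap. At most $n+1$ states are created, so there are $O(n)$ tree and heap operations.

Each created state records its period and its parent. Between creations the decisions are forced: produce exactly when the state is high. An optimal plan is thus recovered in $O(n)$ further operations. □

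## 7 Conclusion

For integer data, the $n$ mixing sets of the Pochet-Wolsey relaxation can be described together in size $n^{1+o(1)}\log(2C)$. The exponent of $n$ cannot fall below one, since there are $n$ set-up variables. The formulation is an asymptotic result: its constants are large, and we have not tested it computationally. For use in a solver, the separation algorithm is the more natural candidate.

Three questions remain open. Can the factor $2^{O((\log n)^{2/3})}$ be made polylogarithmic? Can the factor $\log(2C)$, which enters only through the binary expansion in Proposition 3, be removed? Does Theorem 3 ii) extend to the whole cost class of Theorem 2?
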